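# The Asymptotic Distribution of the Kernel Two-Sample Test with Kernel Mean Matching Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellot and van der Schaar correct the kernel two-sample test for selection bias by reweighting one sample. They derive its asymptotic distribution for known weights, and run it with weights estimated by kernel mean matching. We find the asymptotic distribution of the test with these estimated weights. For every absolutely continuous covariate distribution, all but a vanishing fraction of the weights equal either 0 or the user's cap $B$, so they do not converge to the density ratio. The null limit is a shifted $\chi^2$ mixture whose covariance operator is an explicit affine function of $B$. The known-weight threshold can therefore have the wrong level, and we give a threshold that is asymptotically exact. We also determine how smooth the outcome regression must be. The limit law holds at Sobolev smoothness $s$ if and only if $s>d$ for covariates on a cube, and if and only if $s>(d+1)/2$ on a ball. Finally, we locate the size of ridge penalty at which the covariance drops to the semiparametric efficiency bound.

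## 1 Introduction

Outcomes in two observed groups may differ only because the groups contain different kinds of individuals. The weighted maximum mean discrepancy (WMMD) of [2] deals with this by reweighting one group to resemble the other before comparing outcome distributions. Theorem 1 of [2] gives a $\chi^2$ mixture limit under the null and a normal limit under the alternative, when the weights are the true density ratio. In practice the weights come from kernel mean matching (KMM) [7], with a Gaussian kernel and a cap $B$. Theorem 2 of [2] asserts that the level of the test survives this substitution, on the ground that KMM estimates the ratio consistently.

The substitution matters even in the simplest case. Suppose a clinic compares recovery in two equally large groups, and that group, covariates and recovery are in fact independent. The true weights all equal 1. With the default $B=10$ of [2], we show that KMM gives weight 10 to about a tenth of the reweighted group and discards almost everyone else. The variance of the difference in recovery rates grows by a factor of 5.5. If half of the patients recover, a nominal 5% test rejects about 13% of the time in large samples.

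The existing theory of KMM consists of error bounds [7, 24]. Limit laws are available for penalized balancing weights [9] and for doubly robust kernel statistics [14, 15]. Those arguments use weights that converge to the true ratio, and do not apply to the program solved in [2].

**Contributions.** We extend Theorem 1 of [2] from known weights to KMM weights, in every dimension. No condition is placed on the eigenstructure of the weight matrix or on the smoothness of the propensity score. To our knowledge this is the first limit law for unpenalized Gaussian KMM, even for a scalar outcome. From it we obtain a correctly calibrated test. We then prove that our Sobolev smoothness condition is sharp, and that a stretched-exponentially small penalty makes the statistic efficient.

## 2 Background

We observe $N$ independent copies of $(X,T,Y)$, with covariates $X\in\mathbb R^d$, group label $T\in\{0,1\}$ and outcome $Y=Y^T$. Write $(X_i,Y_i)_{i\le n}$ for the treated units ($T=1$) and $(X'_j,Y'_j)_{j\le m}$ for the controls. Then $n/m\to\rho:=\Pr(T=1)/\Pr(T=0)$, which we assume lies in $(0,\infty)$.

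Let $P$ and $Q$ be the covariate distributions of treated units and controls. We write $Pg$ for $\int g\,dP$, and $P_n,Q_m$ for averages over the two samples. The true weight is
$$w(x):=\frac{dQ}{dP}(x)=\rho\,\frac{\Pr(T=0\mid X=x)}{\Pr(T=1\mid X=x)}.$$
This is the weight of [2], normalized to have mean one. Under ignorability it transports the treated outcomes to the control population, so the hypotheses are
$$\mathcal H_0:P_{Y^1|T=0}=P_{Y^0|T=0}\quad\text{versus}\quad\mathcal H_1:P_{Y^1|T=0}\ne P_{Y^0|T=0}.$$

### 2.1 Preliminaries on Kernel Embeddings

Let $k$ be a measurable kernel on outcomes with $k(y,y)\le1$. We assume that its reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ is separable, and put $\psi(y)=k(y,\cdot)$. Define
$$\mu(x)=\mathbb E[\psi(Y)\mid X=x,T=1],\qquad V(x)=\operatorname{Cov}(\psi(Y)\mid X=x,T=1).$$
The population WMMD is the norm of $\Delta:=Q\mu-\mathbb E\psi(Y')$. It vanishes under $\mathcal H_0$, and only then if $k$ is characteristic [6].

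On covariates we use $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$, with feature map $\phi$. For a signed measure $\nu$, write $\|\nu\|_K=\|\nu(\phi)\|_{\mathcal H_K}$. For $s>d/2$, let $\|\nu\|_{-s}$ be the supremum of $|\nu(g)|$ over the unit ball of the Sobolev space $H^s(\mathbb R^d)$.

## 3 The Statistic with Matched Weights

A weight vector $v$ leaves the covariate imbalance
$$\nu_v=\frac1n\sum_iv_i\delta_{X_i}-\frac1m\sum_j\delta_{X_j'}.$$
KMM computes
$$\hat w=\operatorname*{argmin}_{v\in[0,B]^n}\ \|\nu_v\|_K^2+\zeta P_nv^2,\qquad\hat\nu:=\nu_{\hat w}.\tag{1}$$
The program of [2] has $\zeta=0$, and **we take $\zeta=0$ until Theorem 4**. The test statistic is
$$\widehat{\mathrm{WMMD}}^2=\frac{\sum_{i\ne j}\hat w_i\hat w_jk(Y_i,Y_j)}{n(n-1)}+\frac{\sum_{i\ne j}k(Y_i',Y_j')}{m(m-1)}-\frac{2\sum_{i,j}\hat w_ik(Y_i,Y_j')}{nm}.$$
With $\hat\Delta=P_n(\hat w\psi(Y))-Q_m\psi(Y')$, it equals $\|\hat\Delta\|^2-\hat c/n$, where
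$$\hat c=\tfrac n{n-1}\big(P_n\hat w^2k(Y,Y)-\|P_n\hat w\psi(Y)\|^2\big)+\tfrac n{m-1}\big(Q_mk(Y',Y')-\|Q_m\psi(Y')\|^2\big).$$

The following is assumed throughout.

**Assumption 1.** *$P$ is absolutely continuous. The weight $w$ is positive $P$-almost everywhere, and $\operatorname{ess\,sup}w<B$. The bandwidth $\sigma$ is a function of the pooled covariates, and lies in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$ with probability tending to one.*

This allows a fixed bandwidth as well as the median heuristic of [2]. The covariates need not be bounded or have any moments. The minimizer in (1) is almost surely unique, because the Gaussian Gram matrix of distinct points is positive definite.

**Proposition 1** (The weights take two values). *The fraction of indices $i$ with $0<\hat w_i<B$ tends to zero in probability. For every bounded measurable $g$ with values in a separable Hilbert space,*
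$$P_n(\hat wg)\xrightarrow{p}Qg,\qquad P_n(\hat w^2g)\xrightarrow{p}B\,Qg.$$
*In particular, $P_n(\hat w-w)^2\xrightarrow{p}Q(B-w)>0$.*

*Proof.* See Supplement A, which also contains the proofs of the theorems below.

The proof shows that some moment of degree $o(N^{1/d})$ cannot be balanced. As a result, the gradient of (1) has the sign of a polynomial of that order of degree at almost all sample points, and this sign pushes each weight to 0 or $B$.

### 3.1 Hypothesis testing with matched weights

For a bounded function $u\ge0$ of the covariates, define
$$\Sigma_u=Q(uV)+\rho\operatorname{Cov}\big(\psi(Y')-\mu(X')\big),$$
$$c_u=Q(u\bar k)+\rho\,\mathbb Ek(Y',Y')-(1+\rho)\|\mathbb E\psi(Y')\|^2,$$
where $\bar k(x)=\mathbb E[k(Y,Y)\mid X=x,T=1]$. We write $\Sigma_B,c_B$ when $u\equiv B$.

The bias left by matching depends on the regression functions $\mu_g(x)=\langle g,\mu(x)\rangle$ with $\|g\|_{\mathcal H_k}\le1$. Call the design *regular* if $P$ and $Q$ are supported on a convex body $\Omega$, with densities bounded above and away from zero there. We consider two conditions.

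- **(R)** On the support of $P$, the functions $\mu_g$ agree with members of a bounded subset of the Gaussian RKHS of bandwidth $\sigma_+$.
- **(S$_s$)** The design is regular, and on $\Omega$ the functions $\mu_g$ agree with members of a bounded subset of $H^s(\mathbb R^d)$.

Condition (R) holds, for example, if $Y$ is $X$ plus independent noise and $k$ is Gaussian with bandwidth at least $\sigma_+$. For a regular design, set
$$\kappa=d+1\ \text{ if }\Omega\text{ is a ball},\qquad\kappa=2d\ \text{ otherwise}.$$

**Theorem 1** (Asymptotic distribution with KMM weights). *For every outcome distribution,*
$$\sqrt n\,\big(\hat\Delta-\Delta-\hat\nu(\mu)\big)\xrightarrow{d}\mathcal N(0,\Sigma_B)\quad\text{in }\mathcal H_k.\tag{2}$$
*Suppose that (R) holds, or that (S$_s$) holds with $s>\kappa/2$. Then $\sqrt n\,\hat\nu(\mu)\xrightarrow{p}0$, and:*

1. *Under $\mathcal H_0$,*
$$n\,\widehat{\mathrm{WMMD}}^2\xrightarrow{d}\sum_j\lambda_jZ_j^2-c_B,$$
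*where the $\lambda_j$ are the eigenvalues of $\Sigma_B$ and the $Z_j$ are independent standard normal variables.*
2. *Under $\mathcal H_1$,*
$$\sqrt n\,\big(\widehat{\mathrm{WMMD}}^2-\|\Delta\|^2\big)\xrightarrow{d}\mathcal N\big(0,\,4\langle\Delta,\Sigma_B\Delta\rangle\big).$$

The cap thus enters the limit at first order, however far it lies above the true weights. The bandwidth does not enter it at all.

### 3.2 Approximating the threshold in practice

Partition $\mathbb R^d$ into $o(N)$ deterministic cells: cubes of side tending to zero that tile $[-R_N,R_N]^d$, where $R_N\to\infty$, and one outer cell. Let $\hat\mu(x)$ be the average of $\psi(Y_i)$ over the treated units in the cell of $x$, or zero if there are none. With independent standard normal multipliers $Z_i,Z'_j$, let $\hat t$ be the upper $\alpha$ quantile, given the data, of
$$\Big\|\frac1{\sqrt n}\sum_iZ_i\hat w_i\big(\psi(Y_i)-\hat\mu(X_i)\big)+\frac{\sqrt n}m\sum_jZ_j'\big(\psi(Y_j')-\hat\mu(X_j')\big)\Big\|^2.\tag{3}$$
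This can be simulated from the Gram matrix of the outcomes, without solving (1) again.

**Theorem 2** (Level and consistency). *Let $\alpha\in(0,1)$, and reject when $n\,\widehat{\mathrm{WMMD}}^2>\hat t-\hat c$. Under $\mathcal H_0$ and either smoothness condition of Theorem 1, the rejection probability tends to $\alpha$, provided $\Sigma_B\ne0$. If $\Delta\ne0$, it tends to one, with no smoothness condition.*

### 3.3 Sharpness and the effect of a penalty

The deviation bound in Theorem 3 of [2] is stated in terms of an unspecified bound $\epsilon$ on $\|\hat\nu\|_K$. The next result finds the size of this imbalance, and of the bias it leaves on functions outside the RKHS.

**Theorem 3** (Sharp rates and smoothness threshold). *Suppose the design is regular and $\Omega$ is a cube or a ball.*

1. $\log(1/\|\hat\nu\|_K)=N^{1/\kappa+o_p(1)}$.
2. *For $s>d/2$ and every $\epsilon>0$, we have $\|\hat\nu\|_{-s}=O_p(N^{-s/\kappa+\epsilon})$ and $1/\|\hat\nu\|_{-s}=O_p(N^{s/\kappa})$.*
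3. *For every $s\le\kappa/2$ there are an outcome distribution and a kernel $k$ satisfying $\mathcal H_0$, (S$_s$) and $\Sigma_B\neq0$ for which the null limit in Theorem 1 fails. If $s<\kappa/2$, they can be chosen so that $n\,\widehat{\mathrm{WMMD}}^2\xrightarrow{p}\infty$ and the type I error tends to one.*

The shape of the support matters because a single control near a corner is hard to balance. That one point limits the resolution of the weights over the whole support.

**Theorem 4** (Transition to efficiency). *Assume (S$_s$) with $s>\kappa/2$, and take $\zeta=\exp(-N^a)$ in (1).*

1. *If $1/(2s)<a<1/\kappa$, then $P_n(\hat w-w)^2\xrightarrow{p}0$, and Theorems 1 and 2 hold with $\Sigma_w,c_w$ in place of $\Sigma_B,c_B$.*
2. *If $a>1/\kappa$ and $\Omega$ is a cube or a ball, then Proposition 1 and Theorems 1 and 2 hold unchanged.*

## 4 Relationships to Efficient Estimation and Other Tests

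For $g\in\mathcal H_k$, the quantity $\langle g,\Delta\rangle$ is the average effect of treatment on $g(Y)$ among controls. Its semiparametric variance bound [8], in our normalization, is $\langle g,\Sigma_wg\rangle$. The exact efficiency loss of unpenalized KMM is therefore
$$\Sigma_B-\Sigma_w=Q\big((B-w)V\big)\succeq0.$$
Theorem 4 removes this loss while keeping a Gaussian kernel of non-vanishing bandwidth, and it allows a merely measurable propensity score.

**Related work.** The closest analysis of KMM is by Yu and Szepesvári [24]. They prove an $O(n^{-1/2})$ error bound when the regression function lies in the RKHS. For a Gaussian kernel and a Sobolev regression function their bound is logarithmic in $n$. For regular designs with $\operatorname{ess\,sup}w<B$, our results give a polynomial rate, with the exact exponent on cubes and balls, and a limit law.

Penalized kernel balancing is studied in [9, 11, 22], and [9] proves efficiency for scalar outcomes whose regression lies in the balancing RKHS. Our proof of the first part of Theorem 4 follows this literature in comparing the minimizer with weights close to $w$. With a Sobolev balancing kernel such methods can work with less smoothness. The threshold in Theorem 3 belongs to the procedure of [2], and is not a lower bound for all tests.

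Counterfactual mean embeddings were introduced in [16]. Doubly robust tests are developed in [5, 14, 15] and extended in [10, 13, 25]. The limit laws in [14, 15] require consistent propensity and outcome estimates whose errors have product $o_p(n^{-1/2})$.

Several ingredients of our proofs have classical sources. Extremal bounded densities with prescribed moments take two values, as in the Markov moment problem [12]. The Christoffel function governs the discretization of polynomials by random samples [4]. Variance estimation from local residuals is familiar from matching [1].

## 5 Examples

We give two analytical examples and report no simulations.

### 5.1 No confounding

Let $X$ be uniform on a cube, and let $T$ and $Y$ be fair coins, all independent. Take $k(y,y')=1\{y=y'\}$ and $B=10$. Then $w=\rho=1$, and (S$_s$) holds for every $s$. The operator $\operatorname{Cov}\psi(Y)$ has the single nonzero eigenvalue $1/2$, and $\|\mathbb E\psi(Y)\|^2=1/2$.

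With known weights the null limit is $Z^2-1$, whose upper 5% point is $2.841$. With KMM weights, Theorem 1 gives the limit $5.5Z^2-10$. This exceeds $2.841$ with probability $\Pr(|Z|>1.528)\approx0.127$. Hence Theorem 2 of [2] does not hold when its threshold is taken from the known-weight law. The threshold from (3) has limiting level 5%.

### 5.2 A regression of finite smoothness

Let $Y^0=Y^1=(X,\xi)$, where $\xi$ is an independent random sign. For $s>d/2$, let $k_s$ be the reproducing kernel of $H^s(\mathbb R^d)$, scaled so that $k_s(x,x)=1$. Put
$$k\big((x,\xi),(x',\xi')\big)=\tfrac12\big(k_s(x,x')+\xi\xi'\big).$$
For a regular design, $\mathcal H_0$ and (S$_s$) hold, and $\Sigma_B$ has the single nonzero eigenvalue $(B+\rho)/2$. For a constant $C_s>0$,
$$n\|\hat\Delta\|^2=C_s\,n\|\hat\nu\|_{-s}^2+\tfrac n2\big(P_n\hat w\xi-Q_m\xi'\big)^2.\tag{4}$$
By (2), the last term converges in distribution to $\frac12(B+\rho)Z^2$. On a cube or a ball, Theorem 3 shows that the first term vanishes exactly when $s>\kappa/2$.

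## 6 Conclusions

We have derived the null and alternative distributions of the weighted kernel two-sample test with its estimated weights, together with a valid threshold and a sharp smoothness condition. The results concern the exact minimizer of (1), continuous covariates, a bounded outcome kernel and a cap above the true weights. Mixed discrete and continuous covariates, and the critical penalty $a=1/\kappa$, remain open.

# Supplement A: Proofs

## A.1 Conventions and tools

"Whp" means with probability tending to one. We work on the event $\sigma\in[\sigma_-,\sigma_+]$. Constants $c,C>0$ may change between occurrences, and do not depend on $N$, $\sigma$ or the degree of a polynomial. Except in Lemma 6, we argue conditionally on the labels, so that the two samples are independent and i.i.d. with $n/m\to\rho$. We allow a penalty $\zeta\ge0$ tending to zero.

Let $\Pi_\ell$ denote the polynomials of total degree at most $\ell$, where $\ell\ge1$. Let $|E|$ denote Lebesgue measure, let $U=[-R,R]^d$ be a fixed cube with $R\ge1$, and put $G(x)=e^{-|x|^2/\sigma^2}$. For a regular design we take $U\supset\Omega$.

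We use the following published facts.

**(F1)** [3] If $W$ is a convex body, $E\subset W$ has positive measure and $p\in\Pi_\ell$, then $\sup_W|p|\le(4d|W|/|E|)^\ell\sup_E|p|$.

**(F2)** [21] On a convex body $W$, $\sup_W|\nabla p|\le C_W\ell^2\sup_W|p|$ for $p\in\Pi_\ell$.

**(F3)** [17, 18] Uniformly over $y$ in the unit ball $W$ of $\mathbb R^d$, $d\ge1$,
$$\min\Big\{\int_Wp^2:\ p\in\Pi_\ell,\ p(y)=1\Big\}\asymp\ell^{-d}\big(\sqrt{1-|y|^2}+\ell^{-1}\big).$$

**(F4)** [23] If $0\ne p\in\Pi_\ell$ and $\ell t\le1$, the points of $U$ within distance $t$ of $\{p=0\}$ have measure at most $C\ell t$.

**(F5)** [20] The sets $E=\{x\in U:t_1\le p(x)\le t_2\}$, with $p\in\Pi_\ell$ and $t_1,t_2\in[-\infty,\infty]$, form a VC class of dimension $O(\ell^d)$. By the VC maximal inequality and bounded differences, for deterministic $\ell=\ell_N$,
$$\sup_E|P_n(E)-P(E)|\le C_d\sqrt{\ell^d/n}+o_p(1).$$

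**Lemma 1.** *For a multi-index $\beta$, let $\gamma_\beta^2=(2/\sigma^2)^{|\beta|}/\beta!$.*

*(a) The coefficients of $q\in\Pi_\ell$ are at most $C^\ell\sup_U|q|$ in absolute value, and $\|qG\|_{\mathcal H_K}\le(C\ell)^{\ell/2}\sup_U|q|$.*

*(b) For $f\in\mathcal H_K$, the Taylor polynomial of degree $\ell$ of $f/G$ at zero has error at most $(C/\ell)^{\ell/2}\|f\|_{\mathcal H_K}$ on $U$.*

*(c) If $f=\nu(\phi)$, the coefficient of $x^\beta$ in $f/G$ is $\gamma_\beta^2\nu(x^\beta G)$, and $\|\nu\|_K\ge\gamma_\beta|\nu(x^\beta G)|$. For $|\beta|\le\ell$ we have $\gamma_\beta^2\ge(C\ell)^{-\ell}$.*

*(d) If $K_\pm$ are the kernels with bandwidths $\sigma_\pm$, then $c\|\nu\|_{K_+}\le\|\nu\|_K\le C\|\nu\|_{K_-}$.*

*Proof.* The functions $e_\beta=\gamma_\beta x^\beta G$ form an orthonormal basis of $\mathcal H_K$ [19]. Since $\langle\nu(\phi),e_\beta\rangle=\nu(e_\beta)$, and $\beta!\le\ell^\ell$ for $|\beta|\le\ell$, this gives (c).

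Bernstein's ellipse inequality, applied in each variable, bounds $|q|$ on the complex unit polydisc by $3^{d\ell}\sup_U|q|$. Cauchy's estimate gives the same bound on the coefficients $q_\beta$. Then $\|qG\|^2=\sum q_\beta^2/\gamma_\beta^2$ gives (a).

For (b), put $t=2|x|^2/\sigma^2$. By Cauchy–Schwarz the squared error is at most $\|f\|^2\sum_{j>\ell}t^j/j!\le\|f\|^2e^t(et/\ell)^\ell$.

Part (d) follows from $\|\nu\|_K^2=C_d\,\sigma^d\int e^{-\sigma^2|\omega|^2/4}|\nu(e^{i\omega\cdot x})|^2d\omega$. ∎

## A.2 Upper bounds on the imbalance

**Lemma 2.** *We have $\min_{v\in[0,B]^n}\|\nu_v\|_K=o_p(n^{-1/2})$. Moreover $P_n(\hat wg)\xrightarrow{p}Qg$ for every $g$ as in Proposition 1.*

*Proof.* Let $\phi_-$ be the feature map of $K_-$, and fix $\eta>0$. Choose a finite partition $(E_b)$ of $\mathbb R^d$ with $Q(E_b)>0$, such that the cellwise $Q$-mean $\bar\phi$ of $\phi_-$ satisfies $Q\|\phi_--\bar\phi\|^2\le\eta^2$. For $X_i\in E_b$, set
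$$v_i=r_bw(X_i),\qquad r_b=Q_m(E_b)/P_n(w1_{E_b})=1+O_p(n^{-1/2}).$$
These weights lie in $[0,B]$ whp, and $\nu_v(\bar\phi)=0$. Therefore
$$\nu_v(\phi_-)=\nu_w(\phi_--\bar\phi)+\sum_b(r_b-1)P_n\big(w1_{E_b}(\phi_--\bar\phi)\big).$$
The first term has mean square at most $\eta^2(B/n+1/m)$. The second is $O_p(1/n)$, because each average in it is centered. As $\eta$ is arbitrary, Lemma 1(d) proves the first claim.

It follows that $\|\hat\nu\|_K^2\le\min_v\|\nu_v\|_K^2+\zeta B^2=o_p(1)$. By Lemma 1(d), the second claim holds for $g\in\mathcal H_{K_+}$. This space is dense in $L^1(P)$, and $|P_n\hat wg|\le BP_n|g|$ and $Q|g|\le BP|g|$. The claim therefore extends to all bounded real $g$. Approximation by simple functions extends it to Hilbert-valued $g$. ∎

**Lemma 3.** *For a regular design, let $L=\lfloor(N/\log^2N)^{1/\kappa}\rfloor$. Whp there is $\tilde v\in[0,B]^n$ with $\|\nu_{\tilde v}\|_K\le e^{-L}$ and $\max_i|\tilde v_i-w(X_i)|=o_p(1)$.*

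*Proof.* Let $J(x,y)$ be the reproducing kernel of $\Pi_L$ in $L^2(Q)$, and put
$$\Lambda=\sup_{x\in\Omega} J(x,x)=\sup_{0\neq p\in\Pi_L}\frac{\sup_\Omega p^2}{Qp^2}.$$
We claim that $\Lambda\le CL^\kappa$. For a ball this is (F3). In general, suppose $|p|$ is largest at $x_0$. By (F2), it is at least half as large on $x_0+cL^{-2}(\Omega-x_0)$, a subset of $\Omega$ of volume of order $L^{-2d}$.

Let $\mathcal F=\{p\in\Pi_L:Q|p|\le1\}$. Since $p(x)=Q(J(x,\cdot)p)$, every signed measure $\nu$ on $\Omega$ satisfies
$$\sup_{p\in\mathcal F}|\nu(p)|\le\sup_{y\in\Omega}|\nu(J(\cdot,y))|.$$
The function of $y$ on the right is in $\Pi_L$. By (F2), its supremum is at most twice its maximum over a fixed net of $CL^{2d}$ points.

Apply this to $\nu=n^{-1}\sum_i\xi_iw(X_i)\delta_{X_i}$, with independent random signs $\xi_i$. For each $y$, the variables $\xi_iw(X_i)J(X_i,y)$ are bounded by $B\Lambda$ and have variance at most $B\Lambda$. Bernstein's maximal inequality gives
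$$\mathbb E\sup_{\mathcal F}|\nu(p)|\le C\big(\sqrt{\Lambda\log N/N}+\Lambda\log N/N\big)\to0.$$
The same holds for the controls. By symmetrization, and contraction for the absolute value,
$$\eta:=\sup_{p\in\mathcal F}\max\Big\{|P_n(wp)-Qp|,\ |Q_mp-Qp|,\ \big|P_n(w|p|)-Q|p|\big|\Big\}=o_p(1).$$

When $\eta\le1/2$, homogeneity gives
$$|Q_mp-P_n(wp)|\le4\eta P_n(w|p|)\quad\text{for all }p\in\Pi_L.$$
The right side is the support function of the compact convex set of functionals $p\mapsto P_n(zwp)$, $z\in[-4\eta,4\eta]^n$. By separation, some such $z$ makes $\tilde v_i=w(X_i)(1+z_i)$ satisfy $\nu_{\tilde v}(p)=0$ on $\Pi_L$. These weights lie in $[0,B]$ whp.

Finally, let $\|f\|_{\mathcal H_K}\le1$ and write $f=G\cdot(f/G)$. Both factors are bounded on $U$. For large $L$, each is within $e^{-2L}$ of its Taylor polynomial of degree $\lfloor L/2\rfloor$, by the exponential series and Lemma 1(b). So $f$ is uniformly within $Ce^{-2L}$ of $\Pi_L$, and $|\nu_{\tilde v}(f)|\le e^{-L}$. ∎

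**Lemma 4.** *Suppose the design is regular, $s>d/2$ and $\zeta\le\exp(-N^a)$. If $0<b<\min(a,1/\kappa)$, then $\|\hat\nu\|_{-s}=O_p(N^{-bs})$.*

*Proof.* Choose $b<b'<b''<\min(a,1/\kappa)$, and put $r=N^b$ and $\ell=\lceil N^{b'}\rceil$. By Lemma 3, whp
$$\|\hat\nu\|_K\le e^{-L}+B\sqrt\zeta\le\exp(-N^{b''}).$$
Split a function in the unit ball of $H^s$ into its frequencies $|\omega|\le r$ and $|\omega|>r$.

*Low frequencies.* For $|\omega|\le r$, the entire function $e^{i\omega\cdot x}/G(x)$ is bounded by $Ce^{Cr}$ on the complex polydisc of radius $2R$. By Cauchy's estimates, its Taylor polynomial $q$ of degree $\ell$ has error on $U$ at most
$$Ce^{Cr}\sum_{j>\ell}(j+1)^d2^{-j}\le e^{-c\ell}$$
for large $N$. In particular $\sup_U|q|\le C$. Apply Lemma 1(a) to its real and imaginary parts:
$$|\hat\nu(e^{i\omega\cdot x})|\le(B+1)e^{-c\ell}+(C\ell)^{\ell/2}\exp(-N^{b''}).$$
This decays faster than every power of $N$. Fourier transforms of the unit ball of $H^s$ are bounded in $L^1$, so the low frequencies are negligible.

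*High frequencies.* The high-frequency parts $g$ satisfy $P|g|+Q|g|\le C\|g\|_{L^2}\le Cr^{-s}$. They lie in the unit ball of an RKHS whose kernel has diagonal
$$C\int_{|\omega|>r}(1+|\omega|^2)^{-s}d\omega\le Cr^{d-2s}.$$
Symmetrization and contraction give
$$\mathbb E\sup_g(P_n|g|+Q_m|g|)\le Cr^{-s}+Cr^{d/2-s}N^{-1/2}\le Cr^{-s},$$
since $r^d\le N$. The bound $|\hat\nu(g)|\le BP_n|g|+Q_m|g|$ finishes the proof. ∎

## A.3 Proof of Proposition 1

Let $\mathcal O(\ell,A)$ be the event that no admissible weights balance all moments up to degree $\ell$, in the sense that
$$\max_{|\beta|\le\ell}|\nu_v(x^\beta G)|\ge A^{-\ell}\quad\text{for all }v\in[0,B]^n.$$
Suppose $\ell\ge\log N$ and some $q\in\Pi_\ell$ satisfies
$$\sup_{[-1,1]^d}|q|\le C^\ell,\qquad\nu_v(qG)\le-c/N\ \text{ for all }v\in[0,B]^n.\tag{5}$$
Expanding $q$ in monomials and using Lemma 1(a) shows that $\mathcal O(\ell,A)$ then holds, with $A$ depending only on $c,C,d$.

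**Lemma 5.** *Fix $A$ and $U$. If $\mathcal O(\ell,A)$ holds and $\zeta\le\ell^{-2\ell}$, there are $p\in\Pi_{4\ell}$ and $\tau>0$ such that*
$$|\{x\in U:|p(x)|\le\tau\}|\le C\ell^{-1/4}.$$
*Moreover, for $X_i\in U$, we have $\hat w_i=0$ if $p(X_i)>\tau$, and $\hat w_i=B$ if $p(X_i)<-\tau$.*

*Proof.* Let $f=\hat\nu(\phi)$, so that $\|f\|_{\mathcal H_K}\le B+1$. At $\hat w$, the derivative of (1) in $v_i$ is $\frac2n(f(X_i)+\zeta\hat w_i)$. Hence $f(X_i)>0$ forces $\hat w_i=0$, and $f(X_i)<-\zeta B$ forces $\hat w_i=B$.

Let $p$ be the Taylor polynomial of degree $4\ell$ of $f/G$. By Lemma 1(b), for a suitable $C$,
$$|f/G-p|+\zeta B/G\le(C/\ell)^{2\ell}=:\tau\quad\text{on }U.$$
This proves the statement about the weights.

By $\mathcal O(\ell,A)$ and Lemma 1(c), some coefficient of $p$ has absolute value at least $(C\ell)^{-\ell}$. By Lemma 1(a), after enlarging $C$, also $\sup_U|p|\ge(C\ell)^{-\ell}$. Now (F1) gives
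$$|\{x\in U:|p|\le\tau\}|\le4d|U|\Big(\frac\tau{\sup_U|p|}\Big)^{1/(4\ell)}\le C\ell^{-1/4}.\qquad∎$$

**Lemma 6.** *For every sufficiently small fixed $\theta>0$, there is $A$ such that $\mathcal O(4L,A)$ holds whp, where $L=\lfloor\theta N^{1/d}\rfloor$.*

*Proof.* Condition on the pooled covariates $x_1,\dots,x_N$. This fixes $\sigma$ and leaves the labels independent.

*Step 1: functions concentrated on a few sample points.* Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the evaluation vectors of the functions $pG^{1/4}$, $p\in\Pi_L$. Nonzero polynomials vanish on null sets, so almost surely, for large $N$,
$$\operatorname{tr}H=\dim\Pi_L\ge2\epsilon N,\qquad\epsilon:=\theta^d/(3\,d!).$$
Since $H_{ii}\le1$, the set $I=\{i:H_{ii}\ge\epsilon\}$ has at least $\epsilon N$ elements.

Fix $\delta\in(0,\epsilon)$ with $B\delta^2<\rho\epsilon^4/2$, and let $S_i=\{j:|H_{ij}|>\delta\}$. For $i\in I$ we have $i\in S_i$. The matrix $H$ is symmetric and $\sum_jH_{ij}^2=H_{ii}\le1$. So each $S_i$ has at most $\delta^{-2}$ elements, and each $j$ belongs to at most $\delta^{-2}$ of these sets.

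*Step 2: some $S_i$ consists of controls.* Since $\Pr(T=0\mid X)>0$ almost surely, we can choose $b>0$ such that whp at most $\epsilon\delta^2N/2$ indices $j$ have $\Pr(T=0\mid X=x_j)<b$. At least $\epsilon N/2$ of the sets $S_i$, $i\in I$, avoid all these indices.

Each set meets at most $\delta^{-4}$ sets, itself included. A greedy choice therefore yields at least $\epsilon\delta^4N/2$ disjoint sets among them. Independently, each consists only of controls with probability at least $b^{\delta^{-2}}$. Whp one of them does. Call it $S_i$.

*Step 3: verification of (5).* Take $p\in\Pi_L$ with $p(x_j)G(x_j)^{1/4}=H_{ij}$ for all $j$, and let $q=p^4$. Then $(qG)(x_j)=H_{ij}^4$. Every treated index has $|H_{ij}|\le\delta$, and $i$ is a control. Thus, whp, for all $v\in[0,B]^n$,
$$\nu_v(qG)\le\frac{B\delta^2}n\sum_jH_{ij}^2-\frac{\epsilon^4}m\le-\frac{\epsilon^4}{2m}.$$

To bound $q$, take $U$ with $P(U)\ge3/4$. Since $|H_{ij}|\le1$, the set $E=\{x\in U:|p|\le C\}$ contains every sample point in $U$. For small $\theta$, (F5) gives $P(E)\ge1/2$ whp. By absolute continuity, $|E|\ge c$. Then (F1) gives $\sup_U|p|\le C^L$, so (5) holds with $\ell=4L$. ∎

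*Proof of Proposition 1.* Fix $U$ and a small $\theta$, and apply Lemmas 5 and 6. A weight in $(0,B)$ requires $X_i\notin U$ or $X_i\in E:=\{x\in U:|p|\le\tau\}$. Since $|E|\le C\ell^{-1/4}\to0$, absolute continuity gives $P(E)\to0$. By (F5), the fraction of such weights is at most
$$P(U^c)+C\theta^{d/2}+o_p(1),$$
where this $C$ depends only on $d$ and $\rho$. Letting $U$ grow and $\theta$ decrease proves the first claim.

Consequently $P_n|\hat w^2-B\hat w|=o_p(1)$, and both limits follow from Lemma 2. Finally, since $Pw^2=Qw$,
$$P_n(\hat w-w)^2\xrightarrow{p}B-2Qw+Pw^2=Q(B-w).\qquad∎$$

## A.4 Proof of Theorem 1

In this subsection and the next, we use Proposition 1 only through
$$P_n(\hat w^2g)\xrightarrow{p}Q(ug)\quad\text{for all bounded Hilbert-valued }g,\tag{6}$$
which holds with $u\equiv B$. Let $\varepsilon_i=\psi(Y_i)-\mu(X_i)$. Then
$$\sqrt n\big(\hat\Delta-\Delta-\hat\nu(\mu)\big)=\underbrace{\sqrt n\,P_n(\hat w\varepsilon)}_{W_1}+\underbrace{\sqrt n\,\big(Q_m(\mu(X')-\psi(Y'))-\Delta\big)}_{W_2}.$$
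By the Hilbert space central limit theorem, $W_2$ converges to a centered Gaussian with covariance $\rho\operatorname{Cov}(\psi(Y')-\mu(X'))$.

Let $\mathcal G$ be generated by the labels, all covariates and the control outcomes. Both $\hat w$ and $W_2$ are $\mathcal G$-measurable. Given $\mathcal G$, the terms $\hat w_i\varepsilon_i$ are independent, centered and bounded in norm by $2B$. For $g\in\mathcal H_k$, (6) gives
$$\operatorname{Var}(\langle g,W_1\rangle\mid\mathcal G)=P_n(\hat w^2\langle g,Vg\rangle)\xrightarrow{p}\langle g,Q(uV)g\rangle.$$
By Lindeberg's theorem, $\mathbb E[e^{i\langle g,W_1\rangle}\mid\mathcal G]$ converges in probability to the constant $\exp(-\langle g,Q(uV)g\rangle/2)$. Hence the characteristic functional of $W_1+W_2$ converges to that of $\mathcal N(0,\Sigma_u)$.

For tightness, let $\pi_r$ be the projection orthogonal to the first $r$ vectors of an orthonormal basis. Then $\mathbb E\|\pi_rW_1\|^2\le B^2\,\mathbb E\|\pi_r\varepsilon\|^2\to0$ as $r\to\infty$, uniformly in $N$. This proves (2).

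Next, $\|\hat\nu(\mu)\|=\sup_{\|g\|\le1}|\hat\nu(\mu_g)|$. Under (R), this is at most $C\|\hat\nu\|_{K_+}$, which is $o_p(n^{-1/2})$ by Lemmas 1(d) and 2. Under (S$_s$), it is at most $C\|\hat\nu\|_{-s}$. This is $o_p(n^{-1/2})$ by Lemma 4 with $1/(2s)<b<1/\kappa$. In both cases,
$$\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}\mathcal N(0,\Sigma_u).$$

The averages $P_n\hat w\psi(Y)$ and $P_n\hat w^2k(Y,Y)$ have conditional variance $O(1/n)$. By Lemma 2 and (6), they converge to $Q\mu$ and $Q(u\bar k)$. So $\hat c=O_p(1)$ always, and $\hat c\xrightarrow{p}c_u$ under $\mathcal H_0$, without any smoothness condition.

Statement 1 follows by continuous mapping. Statement 2 follows from
$$\|\hat\Delta\|^2-\|\Delta\|^2=2\langle\Delta,\hat\Delta-\Delta\rangle+O_p(1/n).\qquad∎$$

## A.5 Proof of Theorem 2

The test rejects when $n\|\hat\Delta\|^2>\hat t$. Let $M=o(N)$ be the number of cells, and let $\bar\mu$ be the cellwise $P$-mean of $\mu$. Cell averaging is a contraction on $L^2(P;\mathcal H_k)$, and it converges to the identity on continuous functions with compact support. Hence $P\|\bar\mu-\mu\|^2\to0$, and likewise under $Q\le BP$.

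Given that a cell $E$ contains $n_E$ treated units, $\hat\mu-\bar\mu$ has mean square at most $1/\max(1,n_E)$ there. Also $\mathbb E(1+n_E)^{-1}\le1/(nP(E))$. Summing over cells gives
$$\mathbb EP_n\|\hat\mu-\bar\mu\|^2\le M/n,\qquad\mathbb EQ_m\|\hat\mu-\bar\mu\|^2\le2BM/n.$$

Let $\hat\Sigma$ be the conditional covariance of the Gaussian element in (3). By these bounds, replacing $\hat\mu$ with $\mu$ changes $\hat\Sigma$ by $o_p(1)$ in trace norm. The operator $P_n(\hat w^2(\varepsilon\otimes\varepsilon-V))$ has conditional mean square $O(1/n)$ in Hilbert–Schmidt norm, and so does its trace. Under $\mathcal H_0$, the control residual $\psi(Y')-\mu(X')$ is centered. Thus (6) and the law of large numbers give
$$\|\hat\Sigma-\Sigma_u\|_{HS}+|\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma_u|\xrightarrow{p}0.$$

The squared norm of $\mathcal N(0,S)$ has the law of $\operatorname{tr}S+\sum_j\lambda_j(S)(Z_j^2-1)$. Couple the laws for $S=\hat\Sigma$ and $S=\Sigma_u$ by ordering the eigenvalues and using the same $Z_j$. By the Hoffman–Wielandt inequality, their $L^2$ distance is at most
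$$|\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma_u|+\sqrt2\,\|\hat\Sigma-\Sigma_u\|_{HS}.$$
The limiting distribution function is continuous because $\Sigma_u\ne0$. So the conditional distribution function of (3) converges to it uniformly, in probability. By Theorem 1, $n\|\hat\Delta\|^2$ has the same limit, and the rejection probability tends to $\alpha$.

For any outcome distribution, Markov's inequality gives
$$\hat t\le\operatorname{tr}\hat\Sigma/\alpha\le(4B^2+4n/m)/\alpha.\tag{7}$$
Section A.4 shows that $\hat\Delta\xrightarrow{p}\Delta$ without smoothness. So the power tends to one when $\Delta\ne0$. ∎

## A.6 Proof of Theorem 3

A rigid motion and a rescaling only change the bandwidth. We may therefore take $\Omega$ to be $[-1,1]^d$ or the unit ball, and $U=[-1,1]^d$.

**Lemma 7.** *For every $\eta>0$ there are $A$ and deterministic $\ell\asymp N^{1/\kappa}$ such that $\liminf\Pr(\mathcal O(\ell,A))\ge1-\eta$.*

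*Proof.* Fix $t\ge1$ large enough that, with probability at least $1-\eta/2$ for large $N$, there is a control $y$ in the following region:

- for the cube, within distance $tN^{-1/d}$ of a vertex;
- for the ball, within distance $t/N$ of the boundary.

This is possible because both regions have $Q$-mass at least $ct/N$. Condition on the controls, and put $L=\lceil MN^{1/\kappa}\rceil$ with $M\ge1$.

For the ball, let $p_y$ be the minimizer in (F3). For the cube, let it be the product of the $d$ univariate minimizers at the coordinates of $y$. In both cases $p_y\in\Pi_{dL}$ and $p_y(y)=1$. By (F3),
$$\int_\Omega p_y^2\le\begin{cases}CL^{-d}\big(\sqrt t\,N^{-1/(2d)}+L^{-1}\big)^d&\text{for the cube},\\CL^{-d}\big(\sqrt{t/N}+L^{-1}\big)&\text{for the ball}.\end{cases}$$
Each bound is at most $C_tM^{-d}/N$, with $C_t$ independent of $M$. Hence $\mathbb E\sum_ip_y(X_i)^2\le C_t'M^{-d}$.

Let $q=p_y^2$. For large fixed $M$, Markov's inequality shows that, with conditional probability at least $1-\eta/2$,
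$$\nu_v(qG)\le\frac Bn\sum_iq(X_i)-\frac{G(y)}m\le-\frac cN\quad\text{for all }v\in[0,B]^n.$$
For large $N$ we have $q\le1$ on at least half of $\Omega$, so $\sup_Uq\le C^L$ by (F1). Thus (5) holds with $\ell=2dL$. ∎

*Statement 1.* Lemma 3 gives $\log(1/\|\hat\nu\|_K)\ge N^{1/\kappa-o(1)}$ whp. On the event of Lemma 7, Lemma 1(c) gives $\|\hat\nu\|_K\ge(C\ell)^{-\ell}$. Since $\eta$ is arbitrary, the claim follows.

*Statement 2.* The upper bound is Lemma 4. For the lower bound, work on the event of Lemma 7 and take $p,\tau$ from Lemma 5. Since $\kappa>d$, we have $\ell^d=o(N)$, so the error in (F5) is $o_p(1)$. Therefore
$$P_n\{|p|\le\tau\}=o_p(1).\tag{8}$$
Also $BP_n\{p<-\tau\}\le P_n\hat w\xrightarrow{p}1$. Using (F5) again,
$$P\{p>\tau\}\ge1-1/B-o_p(1).$$
Assumption 1 implies $B>1$, and $P$ has bounded density. Hence $|\Omega\cap\{p>\tau\}|\ge c_1$ for a constant $c_1>0$, outside an event of vanishing probability.

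Tile $\mathbb R^d$ by cubes of side $h=c_0/\ell$. Call a cube *discarded* if it lies in $\Omega\cap\{p>\tau\}$. Every treated unit in such a cube has weight zero. A point of $\Omega\cap\{p>\tau\}$ lies in a discarded cube unless it is within $\sqrt d\,h$ of $\{p=\tau\}$ or of $\partial\Omega$. By (F4), the exceptional points have measure at most $Cc_0+O(h)$. For small $c_0$, the discarded cubes therefore have total volume at least $c_1/2$.

Fix a smooth function $\chi\ge0$ that is compactly supported in the open unit cube and equals one on the concentric cube of half the side. Let $g$ be the sum of its rescaled copies over the discarded cubes. The supports are disjoint, so $\|g\|_{H^j}\le Ch^{-j}$ for integers $j\ge0$. By interpolation, $\|g\|_{H^s}\le Ch^{-s}$.

Since $mh^d\asymp N^{1-d/\kappa}$, Chernoff's inequality and a union bound show that whp the central half of every grid cube in $\Omega$ contains at least $cmh^d$ controls. It follows that $-\hat\nu(g)=Q_mg\ge c$. Hence
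$$\|\hat\nu\|_{-s}\ge ch^s\ge c_\eta N^{-s/\kappa}$$
with probability at least $1-\eta-o(1)$. This is the lower bound.

*Statement 3.* Condition (S$_s$) becomes stronger as $s$ grows, so it suffices to treat $d/2<s\le\kappa/2$. Use the example of Section 5.2. The last term of (4) already has the limit that Theorem 1 would assign to $n\|\hat\Delta\|^2$, and $\hat c\xrightarrow{p}c_B$.

By statement 2, the first term of (4) is bounded away from zero in probability. So $\limsup\mathbb E\exp(-n\|\hat\Delta\|^2)$ is strictly smaller than the value required by Theorem 1, and the null limit fails. If $s<\kappa/2$, the first term diverges in probability, and (7) shows that the test rejects whp. ∎

## A.7 Proof of Theorem 4

In both parts we can choose $1/(2s)<b<\min(a,1/\kappa)$. Lemma 4 then gives $\sqrt n\,\hat\nu(\mu)\xrightarrow{p}0$. By Sections A.4 and A.5, it remains to establish (6) with the appropriate $u$.

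Suppose $a<1/\kappa$. Comparing the objective at $\hat w$ with its value at the weights $\tilde v$ of Lemma 3 gives
$$P_n\hat w^2\le P_n\tilde v^2+e^{-2L}/\zeta=Pw^2+o_p(1).$$
By Lemma 2, $P_n(\hat ww)\xrightarrow{p}Qw=Pw^2$. Expanding the square gives $P_n(\hat w-w)^2\xrightarrow{p}0$. Thus $P_n(\hat w^2g)\xrightarrow{p}P(w^2g)=Q(wg)$, which is (6) with $u=w$.

Suppose $a>1/\kappa$ and $\Omega$ is a cube or a ball. The degree $\ell\asymp N^{1/\kappa}$ of Lemma 7 satisfies $\zeta\le\ell^{-2\ell}$ for large $N$. So Lemma 5 and (8) apply on an event of probability at least $1-\eta-o(1)$. As $\eta$ is arbitrary, the fraction of weights in $(0,B)$ is $o_p(1)$. With Lemma 2, this gives Proposition 1, and hence (6) with $u\equiv B$. ∎
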